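\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}[1]{{\rm tr}\left[#1\right]}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\Large\textbf{A sharp stability threshold for the equality cases\\ of Landauer's Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unitary processes on an initially uncorrelated system and thermal reservoir, both finite-dimensional, Landauer's bound is attained only if the spectrum of the system state does not change. We ask how much excess heat is forced when this spectrum moves by a trace distance $\delta$. For reservoirs of dimension $d$, a positive correction depending only on $\delta$ and $d$ exists if $\delta>1-2/d$ and does not exist if $\delta<1-2/d$. A given reservoir admits a system-independent correction for every $\delta>0$ exactly when its partition function has no zero on the line $\beta(1+i\R)$. If there are such zeros, with largest multiplicity $k$, the least excess heat for an $m$-qubit system and small fixed $\delta$ is of order $m^{-2k}$. When the reservoir is optimized over $n$ qubits, with $m,n$ large and $0<\delta<1$ fixed, the least excess heat is $\binom{m+n}{n}^{-\Theta(1)}$. An appendix gives the optimal finite-size bound for entropy-increasing processes on systems of unrestricted dimension.
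\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Landauer \cite{landauer} argued that lowering the entropy of a memory by $\Delta S$ releases heat $\Delta Q\geq\Delta S/\beta$ into surroundings at inverse temperature $\beta$. Reeb and Wolf \cite{RW} formulated this as a theorem on the joint unitary evolution of a system and a finite reservoir, and studied the \emph{dissipation}
\begin{equation}
\Sigma~:=~\beta\Delta Q-\Delta S~\geq~0~.
\end{equation}
They showed that $\Sigma=0$ forces the final system state $\rho'_S$ to be unitarily equivalent to the initial state $\rho_S$. They also showed that a reservoir of dimension $d$ obeys
\begin{equation}\label{eq:RW}
\Sigma~\geq~\frac{2(\Delta S)^2}{\log^2(d-1)+4}\qquad\text{whenever }\Delta S\geq0~,
\end{equation}
however large the system dimension $d_S$ may be.

There is a gap between these statements. By the first, every change of the spectrum is dissipative, but the second puts a price only on a change of entropy. Reeb and Wolf asked for corrections $f(\rho_S,\rho'_S,d)$ that depend on the states themselves \cite[Section 7]{RW}. Their equality cases single out one quantity on which such a correction might depend, the distance from a trivial process:
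\begin{equation}\label{eq:delta}
\delta~:=~\min_{V\text{ unitary}}\tfrac12\big\|\rho'_S-V\rho_SV^\dagger\big\|_1~.
\end{equation}
We determine how far Landauer's bound can be improved in terms of $\delta$.

\medskip

The first main result is a threshold (Theorem \ref{thm:threshold}). A positive correction depending only on $\delta$ and $d$ exists above
\begin{equation}
\delta~=~1-\frac2d
\end{equation}
and does not exist below. A qubit reservoir always dissipates $\Sigma\geq2\delta^4$. A single qutrit, used once, can move the spectrum of a large system by nearly $1/3$ at arbitrarily small dissipation. The equality cases are thus unstable for every $d\geq3$.

The second main result says which reservoirs behave in this way (Theorem \ref{thm:zeros}). Let $Z$ be the partition function and $t_1$ the smallest $t>0$ with $Z(\beta+i\beta t)=0$. The largest distance $\delta_*$ that can be covered at vanishing dissipation satisfies
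\begin{equation}\label{eq:introzeros}
\frac1{\sqrt{1+t_1^2}}~\leq~\delta_*~\leq~\tanh\frac{\pi}{2t_1}~,
\end{equation}
and $\delta_*=0$ if there is no such zero. For small fixed distance the least dissipation is of order $(\log d_S)^{-2k}$, where $k$ is the largest multiplicity of these zeros.

The third main result is the best correction when only the two sizes are known (Theorem \ref{thm:sizes}). For $m$ system qubits and $n$ reservoir qubits, both numbers large, the least dissipation at a fixed distance in $(0,1)$ is
\begin{equation}
\Sigma~=~\binom{m+n}{n}^{-\Theta(1)}~,
\end{equation}
where the constants in the exponent depend on the distance. For $m=n$ this is exponentially small in $n$, and non-interacting reservoirs achieve it. There is no conflict with (\ref{eq:RW}): these processes reshape the spectrum while hardly changing the entropy.

Appendix \ref{app:negative} answers a second question from \cite[Section 7]{RW}, on the tight form of (\ref{eq:RW}) for $\Delta S<0$.

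\section{Setup and notation}\label{sec:setup}

\subsection{Setup of the process}
We work under the assumptions of \cite{RW}, at finite $\beta$:
\begin{enumerate}
\item[(a)] the system $S$ and the reservoir $R$ have finite dimensions $d_S,d\geq2$,
\item[(b)] the reservoir starts in $\rho_R=e^{-\beta H}/Z(\beta)$, where $Z(\beta)=\tr{e^{-\beta H}}$ and $\beta\in\R$,
\item[(c)] the joint initial state is $\rho_S\otimes\rho_R$,
\item[(d)] the final state is $\rho'_{SR}=U(\rho_S\otimes\rho_R)U^\dagger$ for a unitary $U$.
\end{enumerate}
Any full-rank state can serve as $\rho_R$. We set $\Delta S=S(\rho_S)-S(\rho'_S)$ and $\Delta Q=\tr{H(\rho'_R-\rho_R)}$, with natural logarithms. The equality form of Landauer's Principle \cite{esposito,RW} reads
\begin{equation}\label{eq:equality}
\Sigma~=~I(S':R')+D(\rho'_R\|\rho_R)~=~D(\rho'_{SR}\,\|\,\rho'_S\otimes\rho_R)~.
\end{equation}
A process is \emph{classical} if the initial state is diagonal in a product basis and $U$ permutes this basis. In Sections \ref{sec:threshold}--\ref{sec:sizes}, all lower bounds hold for quantum processes and all constructions are classical.

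\subsection{Differences to previous works}
The exact equality cases are due to \cite{RW}, and Jak\v{s}i\'c and Pillet \cite{JP} study them for infinitely extended reservoirs. We know of no earlier work on whether they are stable uniformly in the system.

Several refinements of (\ref{eq:RW}) still depend on the system only through $\Delta S$ \cite{timpanaro,LP}. In particular, Lipka-Bartosik and Perarnau-Llobet \cite{LP} show that $n$ interacting particles can erase a bit with $\Sigma$ of order $1/n^2$, whereas non-interacting particles dissipate at least of order $(\Delta S)^2/n$. These bounds are empty at $\Delta S=0$. The state-dependent cost of driving a fixed system by many successive collisions is studied in \cite{mishra}.

Closest to our question are corrections involving the variance of the surprisal \cite{richens,BNW}. Those of Boes, Ng and Wilming \cite{BNW} can be non-trivial at $\Delta S=0$, with constants that depend on $d_Sd$. No fixed number of surprisal moments controls $\delta$, however: Section \ref{sec:parity} contains distant states that share arbitrarily many.

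Our tools have the following sources. The description of unitary orbits by eigenvalue counting functions is that of Haagerup and St{\o}rmer \cite{HS}, which van Luijk, Stottmeister, Werner and Wilming \cite{LSWW} applied to embezzlement. There a large auxiliary system hides the change of a small one, whereas here the auxiliary system may be fixed. The states in Section \ref{sec:construction} are modulations of the spectrum $1/i$ of van Dam and Hayden \cite{vDH}. The distance $(q-1)/(q+1)$ between interlaced geometric spectra, met in Section \ref{sec:stack}, also underlies the diameter formula of \cite{CHS}. Division by a Fourier transform in Section \ref{sec:division} is the idea of Wiener's Tauberian theorem \cite{wiener}.

\subsection{Notation and reduction to spectra}
For states $\rho,\sigma$ with decreasingly ordered eigenvalues $r_i,s_i$, one has \cite{bhatia}
\[
\dist(\rho,\sigma)~:=~\min_V\tfrac12\|\sigma-V\rho V^\dagger\|_1~=~\tfrac12\sum_i|r_i-s_i|~.
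\]
To every process we attach the numbers $\delta=\dist(\rho_S,\rho'_S)$ and $\eps:=\dist(\rho_S\otimes\rho_R,\rho'_S\otimes\rho_R)$.

\begin{lemma}[Reduction to spectra]\label{lem:reduction}
(a) Every process satisfies $\Sigma\geq2\eps^2$.

(b) Let $\rho,\sigma$ be commuting states of $S$, and let $A,B$ be the decreasingly ordered spectra of $\rho\otimes\rho_R$ and $\sigma\otimes\rho_R$. There is a classical process with $\rho_S=\rho$ and
\[
\Sigma\leq D(A\|B)~,\qquad\|\rho'_{SR}-\sigma\otimes\rho_R\|_1=\|A-B\|_1~,\qquad\delta\geq\dist(\rho,\sigma)-\tfrac12\|A-B\|_1~.
\]
\end{lemma}
\begin{proof}
Part (a) is Pinsker's inequality applied to (\ref{eq:equality}). For (b), let $U$ send the basis vector carrying $A_l$ to the one carrying $B_l$, for every $l$. The middle statement is then immediate, and the last follows by a partial trace and the triangle inequality. Finally, $D(A\|B)=D(\rho'_{SR}\|\sigma\otimes\rho_R)=\Sigma+D(\rho'_S\|\sigma)$.
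\end{proof}

Let $N_\rho(x):=\#\{i:r_i\geq e^{-x}\}$. Computing the area between two ordered spectra by horizontal slices gives
\begin{equation}\label{eq:area}
\dist(\rho,\sigma)~=~\frac12\int|N_\rho-N_\sigma|\,e^{-x}dx~=~1-\int\min\{N_\rho,N_\sigma\}\,e^{-x}dx~.
\end{equation}
Let $\nu_\rho$ be the probability measure with mass $r_i$ at $-\log r_i$ for each $r_i>0$. Let $E(x):=e^{-x}$ for $x\geq0$ and $E(x):=0$ otherwise. With $\widehat\phi(t)=\int e^{-itx}\phi(x)dx$,
\[
e^{-x}N_\rho=E*\nu_\rho~,\qquad\nu_{\rho\otimes\sigma}=\nu_\rho*\nu_\sigma~,\qquad\widehat\nu_\rho(t)=\tr{\rho^{1+it}}~,\qquad\widehat E(t)=\frac1{1+it}~.
\]
For a process we put
\begin{equation}\label{eq:g}
\xi:=\nu_{\rho_S}-\nu_{\rho'_S}~,\qquad g_0:=E*\xi~,\qquad g:=\nu_{\rho_R}*g_0~.
\end{equation}
Both functions vanish for $x<0$, and $\|g_0\|_1=2\delta$, $\|g\|_1=2\eps$ by (\ref{eq:area}).

The eigenvalues of $\rho_R$ are $p_1\geq\ldots\geq p_d$, and $x_j:=-\log p_j$. We write
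\begin{equation}
\zeta(t)~:=~\sum_jp_je^{-itx_j}~=~\frac{Z(\beta+i\beta t)}{Z(\beta)^{1+it}}\qquad(t\in\R)~.
\end{equation}
The zeros of $\zeta$ are thus Fisher zeros \cite{fisher} of the reservoir. They are symmetric under $t\mapsto-t$, and have multiplicity at most $d-1$ by Vandermonde's determinant. The letters $c,C$ denote positive constants that may change from line to line.

\section{The stability threshold}\label{sec:threshold}
For an integer $q\geq2$, define the $(q+1)$-level state
\begin{equation}\label{eq:omega}
\omega_q~:=~\diag\Big(\frac12,\frac1{2q},\ldots,\frac1{2q}\Big)~.
\end{equation}
It is thermal for a $q$-fold degenerate excited level at energy $(\log q)/\beta$.

\begin{theorem}[Stability threshold]\label{thm:threshold}
(a) Every process with reservoir dimension $d\geq2$ and $\delta>1-2/d$ satisfies
\begin{equation}\label{eq:threshold}
\beta\Delta Q~\geq~\Delta S\,+\,2\delta^2\left(\frac{2-d(1-\delta)}{2\delta+d(1-\delta)}\right)^2~.
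\end{equation}
(b) Let $d\geq3$ and $\rho_R=\omega_{d-1}$. For every integer $L\geq1$ there is a classical process with
\[
\rho'_R=\rho_R~,\qquad\Sigma=\frac{\log2}{L}~,\qquad\delta\,\geq\,1-\frac2d-\frac1{Ld(d-2)}~.
\]
\end{theorem}

By (b), if $\delta_0<1-2/d$, then no valid correction $f(\rho_S,\rho'_S,d)$ is bounded away from zero on the pairs of states at distance at least $\delta_0$. For $d=2$ the correction in (\ref{eq:threshold}) is $2\delta^4$, and Example \ref{ex:qubits} shows that this exponent is optimal.

\subsection{The correction above the threshold}
\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
We bound $\eps$ in two ways, one useful for small $p_1$ and one for large $p_1$. For any state $\rho$,
\[
N_{\rho\otimes\rho_R}(x)~=~\sum_jN_\rho(x-x_j)~\leq~d\,N_\rho(x-x_1)~.
\]
Inserting this for $\rho_S$ and $\rho'_S$ into the last expression of (\ref{eq:area}) gives
\begin{equation}\label{eq:hot}
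1-\eps~\leq~d\,p_1(1-\delta)~.
\end{equation}
On the other hand $g=\sum_jp_j\,g_0(\cdot-x_j)$. Separating the term $j=1$ and using the triangle inequality,
\begin{equation}\label{eq:cold}
\eps~\geq~(2p_1-1)\,\delta~.
\end{equation}
Hence $2\delta(1-\eps)\leq2p_1\delta\,d(1-\delta)\leq(\eps+\delta)\,d(1-\delta)$, that is,
\[
\eps~\geq~\delta\,\frac{2-d(1-\delta)}{2\delta+d(1-\delta)}~.
\]
The right side is positive for $\delta>1-2/d$, and Lemma \ref{lem:reduction}(a) concludes the proof.
\end{proof}

\subsection{Processes below the threshold}\label{sec:stack}
The system will be a stack of letters. One push or pop changes the parity of its height, which moves the spectrum a long way but hardly changes the entropy.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Put $q=d-1$. Label the excited reservoir states by $q$ letters and the ground state by a blank $\circ$. The basis of $S$ consists of all words of length $1,\ldots,2L+1$. Let $U$ exchange
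\[
|w\rangle_S\,|\ell\rangle_R~\longleftrightarrow~|w\ell\rangle_S\,|\circ\rangle_R
\]
for all letters $\ell$ and all words $w$ of length at most $2L$, and fix the other basis vectors. In $\rho_S$, the length is uniform on $\{2,4,\ldots,2L\}$ and the word is uniform given its length.

With probability $1/2$ the reservoir holds a uniform letter, which is pushed and leaves a blank. Otherwise it is blank and receives a uniform letter from the stack. Hence $\rho'_R=\rho_R$ and $\Delta Q=0$. The final word is uniform given its length, and the mean length is unchanged. The lengths $3,5,\ldots,2L-1$ have probability $1/L$ each, and the lengths $1$ and $2L+1$ have probability $1/(2L)$ each. Therefore $\Sigma=-\Delta S=(\log2)/L$.

To estimate $\delta$, put $y_j=\log(Lq^j)$. In both states a word of length $j$ has probability at most $e^{-y_j}$. So for $y_j\leq x<y_{j+1}$, only words of length at most $j$ are counted by $N_{\rho_S}(x)$ and $N_{\rho'_S}(x)$. One of the two states contains no lengths of the same parity as $j$, whence
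\[
\min\{N_{\rho_S}(x),N_{\rho'_S}(x)\}~\leq~q^{j-1}+q^{j-3}+\ldots~=~\frac{q^{j+1}}{q^2-1}~.
\]
The interval has weight $\int e^{-x}dx=(q-1)/(Lq^{j+1})$, so it contributes at most $1/(Ld)$ to the last integral in (\ref{eq:area}). We use this for $j=2,\ldots,2L$. For $x<y_2$ we have $N_{\rho_S}=0$, and for $x\geq y_{2L+1}$ we use $N_{\rho_S}\leq q^{2L+2}/(q^2-1)$. Altogether
\[
1-\delta~\leq~\frac{2L-1}{Ld}+\frac{q}{L(q^2-1)}~=~\frac2d+\frac1{Ld(d-2)}~.\qedhere
\]
\end{proof}

\section{Finite-size corrections for a given reservoir}\label{sec:zeros}
Since $|\widehat g(t)|\leq2\eps$, Lemma \ref{lem:reduction}(a) already yields a family of state-dependent corrections:
\begin{equation}\label{eq:sff}
\beta\Delta Q~\geq~\Delta S\,+\,\frac{|\zeta(t)|^2}{2(1+t^2)}\,\Big|\tr{\rho_S^{1+it}}-\tr{(\rho'_S)^{1+it}}\Big|^2\qquad(t\in\R)~.
\end{equation}
These do not detect a change at a frequency where $\zeta$ vanishes. We show that large systems can exploit such frequencies, and that there is no other source of instability.

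Fix $\rho_R$, and let $\Sigma_R(d_S,\delta_0)$ be the infimum of $\Sigma$ over all processes with this reservoir, system dimension $d_S$ and $\delta\geq\delta_0$. In this section constants may depend on $\rho_R$ and $\delta_0$, but not on $d_S$ or on the process.

\begin{theorem}[Dissipation and zeros of the partition function]\label{thm:zeros}
Fix a reservoir and $0<\delta_0<1$, and put
\[
T_-~:=~\sqrt{\delta_0^{-2}-1}~,\qquad T_+~:=~\frac{\pi}{2\,{\rm artanh}\,\delta_0}~.
\]
Let $k_-$ and $k_+$ be the largest multiplicities of zeros of $\zeta$ in $(0,T_-)$ and in $(0,T_+]$, respectively, with value $0$ if there is no zero. Then:
\begin{enumerate}
\item[(a)] $\Sigma_R(d_S,\delta_0)\geq c\,(\log d_S)^{-2k_+}$ for all $d_S\geq2$.
\item[(b)] If $k_-\geq1$, then $\Sigma_R(d_S,\delta_0)\leq C(\log d_S)^{-2k_-}$ for all sufficiently large $d_S$.
\end{enumerate}
\end{theorem}

Let $\delta_*$ be the supremum of all $\delta_0\geq0$ with $\inf_{d_S}\Sigma_R(d_S,\delta_0)=0$.

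\begin{corollary}[Stable and unstable reservoirs]\label{cor:zeros}
If $\zeta$ has no real zero, then $\delta_*=0$. Otherwise (\ref{eq:introzeros}) holds, with $t_1$ the smallest positive zero. In that case, for every sufficiently small fixed $\delta_0>0$, $\Sigma_R(d_S,\delta_0)$ is of exact order $(\log d_S)^{-2k}$ as $d_S\to\infty$, where $k$ is the largest multiplicity of a real zero.
\end{corollary}
\begin{proof}
Without zeros, $k_+=0$ for all $\delta_0$. Otherwise $k_+=0$ for $\delta_0>\tanh(\pi/(2t_1))$, and $k_-\geq1$ for $\delta_0<(1+t_1^2)^{-1/2}$. As $\delta_0\to0$, both $T_\pm$ diverge, so eventually $k_-=k_+=k$.
\end{proof}

The two sides of (\ref{eq:introzeros}) differ by a factor less than $2$. The upper one is attained by $\omega_q$, for which $t_1=\pi/\log q$ and $\tanh(\pi/(2t_1))=1-2/(q+1)$. For the lower one see Remark \ref{rem:onezero}.

\subsection{The lower bound}\label{sec:division}
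We use the following result of Carneiro and Littmann \cite{CL}: for every $T>0$ there is an entire function $\phi_0$ of exponential type $T$ with $\|E-\phi_0\|_1=\tanh(\pi/(2T))$. By the Paley--Wiener theorem, $\widehat\phi_0$ is supported in $[-T,T]$.

\begin{lemma}[A change of spectrum is visible at bounded frequencies]\label{lem:smoothing}
Let $0<\delta_0<1$ and $T>T_+$. There are a Schwartz function $\phi$, with $\widehat\phi$ supported in $[-T,T]$, and a number $c_0\in(0,1)$, both depending only on $\delta_0$ and $T$, such that every process with $\delta\geq\delta_0$ and system dimension at most $d_S$ satisfies
\[
\int_0^X|\phi*\xi|\,dx~\geq~c_0~,\qquad X:=\log(d_S/c_0)~.
\]
\end{lemma}
\begin{proof}
Take $\phi_0$ as above, of a type strictly between $T_+$ and $T$. Then $\|E-\phi_0\|_1<\delta_0$, and $\phi_0$ and all its derivatives are bounded. Let $\vartheta$ be a Schwartz function with $\vartheta(0)=1$ and compactly supported Fourier transform. For small $s>0$, the Schwartz function $\phi(x)=\phi_0(x)\vartheta(sx)$ has the required Fourier support, and $c_0:=\delta_0-\|E-\phi\|_1>0$ by dominated convergence.

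Since $|g_0(x)|\leq d_Se^{-x}$, we have $\int_0^X|g_0|\geq2\delta_0-c_0$. Since $\xi$ has total variation at most $2$, we have $\|g_0-\phi*\xi\|_1\leq2(\delta_0-c_0)$. Subtracting gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}(a)]
The zeros of $\zeta$ are isolated, so we can choose $T>T_+$ with no zero in $(T_+,T]$. Take $\phi$ from Lemma \ref{lem:smoothing}, and let $P$ be the monic polynomial whose roots are the zeros of $\zeta$ in $[-T,T]$, with multiplicity. Then
\[
\widehat\psi(t)~:=~(1+it)\,\widehat\phi(t)\,P(t)/\zeta(t)
\]
is smooth and compactly supported, so $\psi$ is a Schwartz function. The function $v:=\phi*\xi$ is a finite combination of translates of $\phi$, and is also Schwartz. Because $\widehat g=\zeta\,\widehat\xi/(1+it)$,
\begin{equation}\label{eq:ode}
P(-i\partial_x)\,v~=~\psi*g~.
\end{equation}
If $k_+=0$, then $P=1$, and $c_0\leq\|v\|_1\leq2\eps\|\psi\|_1$.

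Let $k_+\geq1$. As $v$ decays rapidly at $-\infty$, variation of constants in (\ref{eq:ode}) gives
\[
v(x)~=~\int_{-\infty}^x\Gamma(x-y)\,(\psi*g)(y)\,dy~,
\]
where $\Gamma$ is a fixed solution of the homogeneous equation. All roots of $P$ are real and have multiplicity at most $k_+$, so $|\Gamma(y)|\leq C(1+|y|)^{k_+-1}$. Using that $g$ is supported in $[0,\infty)$, we get for $0\leq x\leq X$
\[
|v(x)|~\leq~C\,\|g\|_1\int(1+X+|y|)^{k_+-1}|\psi(y)|\,dy~\leq~C\eps\,(1+X)^{k_+-1}~.
\]
By Lemma \ref{lem:smoothing}, $c_0\leq C\eps(1+X)^{k_+}$.

In both cases $\eps\geq c(\log d_S)^{-k_+}$, and Lemma \ref{lem:reduction}(a) applies.
\end{proof}

\begin{remark}[A single pair of zeros]\label{rem:onezero}
If $\pm t_1$ are the only real zeros and are simple, then $\delta_*$ equals $\kappa:=(1+t_1^2)^{-1/2}$. To see this, let $\delta_0>\kappa$ and choose $x_0$ with $\kappa e^{-it_1x_0}=1/(1+it_1)$. Let $\vartheta$ be a Schwartz probability density with compactly supported Fourier transform, rescaled so that $\|E-\vartheta*E\|_1<\delta_0-\kappa$. Then $\phi=\vartheta*E-\kappa\,\vartheta(\cdot-x_0)$ satisfies $\|E-\phi\|_1<\delta_0$ and $\widehat\phi(\pm t_1)=0$. The two proofs above now go through with $P=1$.
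\end{remark}

\subsection{Processes approaching Landauer's bound with a fixed reservoir}\label{sec:construction}
The construction imprints an oscillation of frequency $t$ on the counting function of the system. It works whether or not $\zeta(t)$ vanishes.

\begin{proposition}[Modulated spectra]\label{prop:construction}
Fix a reservoir, $t>0$ and $0<\eta<1/2$, and put $\kappa=(1+t^2)^{-1/2}$. Let $k$ be the multiplicity of $t$ as a zero of $\zeta$, or $k=1$ if $\zeta(t)\neq0$. There is $C_0=C_0(\rho_R,t,\eta)$ such that, for all sufficiently large $d_S$, some classical process satisfies
\[
\Sigma\leq\frac{\gamma^2}2~,\qquad\delta\geq(1-2\eta)\kappa-\frac\gamma2~,\qquad\text{where}\quad\gamma:=\frac{2\pi\kappa}{\eta}\,|\zeta(t)|+\frac{C_0}{(\log d_S)^{k}}~.
\]
\end{proposition}
\begin{proof}
Write $L=\log d_S$.

\emph{The states.} Let $u_\pm:=E*\big(\eta+(1-\eta)\pi\max\{\pm\cos tx,0\}\big)$. These periodic $C^1$ functions have mean $1$ and satisfy
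\begin{equation}\label{eq:u}
u_\pm+u_\pm'~\geq~\eta~,\qquad u_+(x)-u_-(x)~=~(1-\eta)\,\pi\,\re\frac{e^{itx}}{1+it}~.
\end{equation}
Fix $\alpha>0$ and a smooth $\chi:\R\to[0,1]$, supported in $[\alpha,1-\alpha]$, with $\int\chi\geq1-\eta$. Define
\[
n_\pm(x)~:=~e^x\big[1+\chi(x/L)\,(u_\pm(x)-1)\big]~.
\]
Then $n_\pm(x)=e^x$ outside $[\alpha L,(1-\alpha)L]$. By (\ref{eq:u}), $n_\pm'(x)\geq(\eta-O(1/L))e^x\geq\eta e^x/2$ for large $L$. We may therefore set
\[
r_i^\pm~:=~\exp\big(-n_\pm^{-1}(i)\big)\qquad(i=1,\ldots,d_S)~.
\]
These vectors have counting functions $N_\pm=\min\{\lfloor n_\pm\rfloor,d_S\}$. Let $\rho_\pm$ be the diagonal states obtained by normalizing them.

\emph{Their distance.} Averaging over the period, and using that $|\cos|$ has mean $2/\pi$,
\begin{align*}
\sum_ir_i^\pm~&=~\int_0^Ln_\pm e^{-x}dx+O(1)~=~L+o(L)~,\\
\sum_i|r_i^+-r_i^-|~&=~\int\chi(x/L)\,|u_+-u_-|\,dx+O(1)~=~2(1-\eta)\kappa L\int\chi\,+\,o(L)~.
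\end{align*}
Since $(1-\eta)^2>1-2\eta$, we have $\dist(\rho_+,\rho_-)\geq(1-2\eta)\kappa$ for large $L$.

\emph{The joint spectra.} The products $r_i^\pm p_j$ have counting functions $W_\pm(x)=\sum_jN_\pm(x-x_j)$. We claim that
\begin{equation}\label{eq:interlace}
W_\pm(x)~\leq~W_\mp(x+\gamma)\qquad\text{for all }x~.
\end{equation}
Outside $J:=[\alpha L,(1-\alpha)L+x_d]$ we have $W_+=W_-$, and (\ref{eq:interlace}) holds by monotonicity.

Put $w_\pm(x)=\sum_jn_\pm(x-x_j)$. Then $w_\pm'\geq\eta e^x/2$, and $w_\pm-d\leq W_\pm\leq w_\pm$ for $x\leq L$. By (\ref{eq:u}),
\[
|w_+(x)-w_-(x)|~\leq~\pi\kappa\,e^x\,\Big|\sum_jp_je^{-itx_j}\chi\Big(\frac{x-x_j}L\Big)\Big|~\leq~\pi\kappa\,e^x\big(|\zeta(t)|+CL^{-k}\big)~.
\]
For the last step, expand $\chi$ around $x/L$. The term of order $l$ is proportional to $\zeta^{(l)}(t)$, so it vanishes for $1\leq l<k$. Now let $x\in J$. For large $L$ we have $x+\gamma\leq L$, and hence
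\[
W_\mp(x+\gamma)-W_\pm(x)~\geq~e^x\Big[\frac{\eta\gamma}2-\pi\kappa\big(|\zeta(t)|+CL^{-k}\big)-d\,e^{-\alpha L}\Big]~.
\]
The bracket is non-negative if $C_0$ is large enough. This proves (\ref{eq:interlace}).

\emph{The process.} By (\ref{eq:interlace}), the $l$-th largest entries of $(r_i^+p_j)$ and $(r_i^-p_j)$ differ by a factor of at most $e^\gamma$. Let $A,B$ be the ordered spectra of $\rho_+\otimes\rho_R$ and $\rho_-\otimes\rho_R$. All the numbers $Y_l=\log(A_l/B_l)$ then lie in one interval of length $2\gamma$. Hoeffding's lemma gives
\[
0~=~\log\sum_lA_le^{-Y_l}~\leq~-D(A\|B)+\gamma^2/2~,
\]
and Pinsker's inequality gives $\frac12\|A-B\|_1\leq\gamma/2$. Now apply Lemma \ref{lem:reduction}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}(b)]
Take a zero $t\in(0,T_-)$ of multiplicity $k_-$. Then $\kappa>\delta_0$. Apply Proposition \ref{prop:construction} with $\eta$ so small that $(1-2\eta)\kappa>\delta_0$.
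\end{proof}

An exact zero requires a tuned temperature, but small values of $\zeta$ do not:

\begin{example}[Independent qubits]\label{ex:qubits}
Let $\rho_R=\diag(p,1-p)^{\otimes n}$ with $1/2<p<1$, and take $t=\pi/\log\frac p{1-p}$, so that $|\zeta(t)|=(2p-1)^n$. Whenever this number is small, Proposition \ref{prop:construction} with $\eta=1/4$ and large $d_S$ gives $\delta\geq\kappa/4$ and $\Sigma=O(\kappa^2(2p-1)^{2n})$. For fixed $p$ the dissipation is exponentially small in $n$. For $n=1$ and $p\to1/2$ we have $\kappa\sim\frac2\pi(2p-1)$, so $\Sigma\to0$ with $\Sigma=O(\delta^4)$. This matches (\ref{eq:threshold}) up to a constant factor.
\end{example}

\section{Finite-size corrections depending on both dimensions}\label{sec:sizes}
We now let the reservoir vary as well. Given $d_S,d\geq2$, put
\[
a:=\log\min\{d_S,d\}~,\qquad b:=\log\max\{d_S,d\}~,\qquad\Lambda:=a\log(1+b/a)~.
\]
For $d_S=2^m$ and $d=2^n$, the number $\Lambda$ is within constant factors of $\log\binom{m+n}{n}$. In this section constants depend only on $\delta_0$.

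\begin{theorem}[Least dissipation for given sizes]\label{thm:sizes}
For every $0<\delta_0<1$ there are $c,C,a_0>0$ such that the following holds for processes with system dimension at most $d_S$ and reservoir dimension at most $d$.
\begin{enumerate}
\item[(a)] Every such process with $\delta\geq\delta_0$ satisfies $\beta\Delta Q\geq\Delta S+e^{-C\Lambda}$.
\item[(b)] If $a\geq a_0$, some such process satisfies $\delta\geq\delta_0$ and $\beta\Delta Q\leq\Delta S+e^{-c\Lambda}$. It is classical, and its reservoir consists of identical non-interacting particles, which can be qutrits if $\delta_0\leq1/5$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}
The Laplace transform of $g$ is the product of a system factor and a reservoir factor. Each factor is large somewhere, and we show that they cannot make each other very small everywhere.

\begin{proof}[Proof of Theorem \ref{thm:sizes}(a)]
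For $\re z>-1$ define
\[
G_R(z):=\tr{\rho_R^{1+z}}~,\qquad G_S(z):=\frac{\tr{\rho_S^{1+z}}-\tr{(\rho'_S)^{1+z}}}{1+z}~.
\]
Then $G_R(z)G_S(z)=\int e^{-zx}g(x)dx$, so $|G_RG_S|\leq2\eps$ for $\re z\geq0$. For $0\leq s\leq1/2$ and $\re z\geq-s$, concavity of $r\mapsto r^{1-s}$ gives
\begin{equation}\label{eq:growth}
|G_R(z)|\leq d^{\,s}~,\qquad|G_S(z)|\leq4\,d_S^{\,s}~.
\end{equation}
In particular $|G_RG_S|\leq4e^b$ for $\re z\geq-1/2$. By the three-lines theorem, $|G_RG_S|\leq4\eps^{1-2s}e^{2bs}$ on the line $\re z=-s$. With $y:=a/(4b)\leq1/4$ and $K:=4e^{a/2}$, it follows that
\begin{equation}\label{eq:small}
|G_R(z)G_S(z)|~\leq~K\sqrt\eps\qquad\text{for }\re z\geq-y~.
\end{equation}

\emph{Points where the factors are large.} We have $G_R(0)=1$. Apply Lemma \ref{lem:smoothing} with $T=T_++1$. Since $\widehat\xi(t)=(1+it)G_S(it)$, Fourier inversion gives
\[
c_0/X~\leq~\|\phi*\xi\|_\infty~\leq~C\max_{|t|\leq T}|G_S(it)|~.
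\]
Set $(G_1,G_2)=(G_S,G_R)$ if $d_S\geq d$, and $(G_1,G_2)=(G_R,G_S)$ otherwise. In either case there are $z_1,z_2\in i[-T,T]$ with
\[
|G_1(z_1)|\geq c/b~,\qquad|G_2(z_2)|\geq c/a~,
\]
and $|G_2|\leq K$ for $\re z\geq-1/2$ by (\ref{eq:growth}).

\emph{Moving the second point close to the first.} The map $\mu(z)=(z-z_1)/(z-z_1+1)$ takes the half-plane $\re z>-1/2$ onto the unit disc. We have $|\mu(z_2)|\leq r_0:=2T/\sqrt{1+4T^2}$, and $|\mu(z)|\leq y/4$ implies $|z-z_1|\leq y/2$. Apply the three-circles theorem to $G_2\circ\mu^{-1}$ with radii $y/4<r_0<1$. It yields a point $z_3$ with $|z_3-z_1|\leq y/2$ and
\[
\log\frac K{|G_2(z_3)|}~\leq~\frac{\log(4/y)}{\log(1/r_0)}\,\log\frac K{|G_2(z_2)|}~\leq~C\,a\log\frac{16b}a~\leq~C\Lambda~.
\]
Here we used $b\geq a\geq\log2$.

\emph{Averaging.} Let $\langle\cdot\rangle$ be the mean over the circle $|z-z_1|=y$. By subharmonicity, $\langle\log|G_1|\rangle\geq\log|G_1(z_1)|$. The function $\log(|G_2|/K)$ is subharmonic and non-positive, and the Poisson kernel of this circle at $z_3$ is at least $1/3$. Hence $\langle\log(|G_2|/K)\rangle\geq3\log(|G_2(z_3)|/K)$. Adding the two estimates and using (\ref{eq:small}),
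\[
\log\sqrt\eps~\geq~\log(c/b)-C\Lambda~.
\]
Finally $\Lambda\geq a\log2\geq\log^22$ and $\log b\leq a+\Lambda/a\leq C\Lambda$. So $\eps\geq e^{-C\Lambda}$, and Lemma \ref{lem:reduction}(a) applies.
\end{proof}

\subsection{Processes matching the lower bound}\label{sec:parity}
As in Section \ref{sec:stack}, the process flips a parity.

\begin{proof}[Proof of Theorem \ref{thm:sizes}(b)]
Choose an integer $q\geq2$ with $\kappa_q:=(1+\pi^2/\log^2q)^{-1/2}>\delta_0$; note that $\kappa_2>1/5$. Let $m$ and $n$ be the largest integers with $(q+1)^m\leq d_S$ and $(q+1)^n\leq d$. For large $a_0$, both are at least $4$. Let $\Pi_+$ and $\Pi_-$ project $m$ particles onto an even and an odd number of excitations. With $\omega_q$ from (\ref{eq:omega}), put
\[
\rho_\pm:=2\,\Pi_\pm\,\omega_q^{\otimes m}~,\qquad\rho_R:=\omega_q^{\otimes n}~.
\]
Direct computation gives
\[
\widehat\nu_{\rho_+}(t)-\widehat\nu_{\rho_-}(t)~=~2^{(1-m)(1+it)}\,(1-q^{-it})^m~.
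\]
At $t=\pi/\log q$ this has modulus $2$. A Fourier transform is bounded by the $L^1$ norm, so (\ref{eq:area}) gives $\dist(\rho_+,\rho_-)\geq\kappa_q$. At $t=0$ the expression vanishes to order $m$. The first $m-1$ moments of the surprisal therefore agree, and in particular $S(\rho_+)=S(\rho_-)$.

Under $\omega_q^{\otimes(m+n)}$, the pattern $z\in\{0,1\}^{m+n}$ of excited particles is uniformly distributed. For a set $F$ of particles let $\chi_F(z)=\prod_{i\in F}(-1)^{z_i}$, and let $F_0$ be the set of system particles. Then $\rho_\pm\otimes\rho_R=(1\pm\chi_{F_0})\,\omega_q^{\otimes(m+n)}$. Its non-zero eigenvalues $2^{1-m-n}q^{-|z|}$ depend only on the total number $|z|$ of excitations. Convolution with $E$ does not increase total variation, so
\[
\dist(\rho_+\otimes\rho_R,\,\rho_-\otimes\rho_R)~\leq~\mathbb E\,\Big|\,\mathbb E\big[\chi_{F_0}\,\big|\,|z|\big]\Big|~\leq~\binom{m+n}{m}^{-1/2}~=:~\eps_0~.
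\]
The second inequality is Cauchy--Schwarz: by symmetry, the conditional expectation is the average of the $\binom{m+n}{m}$ orthonormal functions $\chi_F$ with $|F|=m$.

Take the process of Lemma \ref{lem:reduction}(b) for $\rho=\rho_+$ and $\sigma=\rho_-$. Its marginals $\rho'_S$ and $\rho'_R$ are within trace distance $\eps_0$ of $\rho_-$ and $\rho_R$. The spectrum of $\beta H$ has width $n\log q$, so $\beta\Delta Q\leq\eps_0\,n\log q$. The Fannes--Audenaert inequality \cite{audenaert} gives
\[
-\Delta S~=~S(\rho'_S)-S(\rho_-)~\leq~\eps_0\,m\log(q+1)+\eps_0\log(e/\eps_0)~.
\]
Since $\eps_0\geq2^{-(m+n)}$, we obtain $\Sigma\leq C(m+n)\eps_0$. As $m,n\geq4$, we have $\eps_0^{-2}\geq\binom{m+n}4\geq((m+n)/4)^4$, and so $\Sigma\leq C\sqrt{\eps_0}$.

The inequality $\binom{m+n}{l}\geq((m+n)/l)^l$ with $l=\min\{m,n\}$ shows that $\eps_0\leq e^{-c\Lambda}$. For large $a_0$ we conclude that $\delta\geq\kappa_q-\eps_0\geq\delta_0$ and, with a smaller $c$, that $\Sigma\leq e^{-c\Lambda}$.
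\end{proof}

\section{Open questions}
Theorem \ref{thm:threshold} locates the threshold exactly, but for $d\geq3$ we do not know the least dissipation just above it. The bound (\ref{eq:threshold}) starts quadratically in $\delta-(1-2/d)$, and the true onset may be steeper. For a reservoir with several pairs of zeros, we have no general formula for $\delta_*$ within the interval (\ref{eq:introzeros}).

The constants in the two exponents of Theorem \ref{thm:sizes} do not match. It would be interesting to find the exact exponential rate for $d_S=d$ as a function of $\delta_0$. Moreover, our optimality statements concern the most favourable pair of states at a given distance. The best function $f(\rho_S,\rho'_S,d)$ for each individual pair is not determined here.

\appendix
\section{The tight finite-size bound for $\Delta S<0$}\label{app:negative}
Let $M(x,d)$ be the least relative entropy $D(\sigma\|\rho)$ between $d$-dimensional states with $S(\sigma)-S(\rho)=x$. Reeb and Wolf show that $\beta\Delta Q\geq\Delta S+M(\Delta S,d)$ holds and is tight for $\Delta S\geq0$. They mention it as a guess for $-\log d\leq\Delta S<0$ \cite[Appendix B]{RW}. For $0\leq r\leq1-1/d$, put $\tau_r=\diag(1-r,\frac r{d-1},\ldots,\frac r{d-1})$ and $h(r)=S(\tau_r)$. The function $h$ increases from $0$ to $\log d$.

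\begin{proposition}[Entropy-increasing processes]
Let $d\geq2$ and $-2\log d\leq x<0$. Over all quantum processes with reservoir dimension $d$, arbitrary $d_S$ and $\Delta S=x$,
\[
\inf\beta\Delta Q~=~\inf\Big\{(s-r)\log\frac{(1-r)(d-1)}r~:~r,s\in[0,1-\tfrac1d],~r>0,~|x+h(r)|\leq h(s)\Big\}~.
\]
\end{proposition}
\begin{proof}
The constraint says that $x=h(s)-h(r)-I$ for some $I\in[0,2h(s)]$. The quantity being minimized is $-\tr{\tau_s\log\tau_r}-h(r)$.

Given such $r,s,I$, take $\rho_R=\tau_r$ and a system $S_1S_2$ with marginal $\tau_s$ on $S_1$ and $I(S_1:S_2)=I$. By continuity, a mixture of a purification of $\tau_s$ with the product of its marginals will do. Swapping $S_1$ with $R$ gives $\Delta S=x$ and the stated heat.

Conversely, given a process, define $r,s$ by $h(r)=S(\rho_R)$ and $h(s)=S(\rho'_R)$. The constraint holds with $I=I(S':R')$, by conservation of the total entropy and $I(S':R')\leq2S(\rho'_R)$. Among all $d$-dimensional states of entropy $h(r)$, the state $\tau_r$ maximizes $\tr{\rho^\alpha}$ for every $\alpha>0$ \cite{sakai}. Together with $D(\rho'_R\,\|\,\rho_R^\alpha/\tr{\rho_R^\alpha})\geq0$, this gives
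\[
\beta\Delta Q+h(r)~=~-\tr{\rho'_R\log\rho_R}~\geq~\frac{h(s)-\log\tr{\tau_r^\alpha}}\alpha~.
\]
If $r,s\in(0,1-1/d)$, choose $\alpha$ with $\tau_s\propto\tau_r^\alpha$. The right side then equals $-\tr{\tau_s\log\tau_r}$, as required. For $s=0$ let $\alpha\to\infty$, and for $s=1-1/d$ let $\alpha\to0$. If $r=1-1/d$, then both $\beta\Delta Q$ and the quantity being minimized vanish.
\end{proof}

The guess therefore fails for quantum processes, for every $d\geq2$. At $x=-\log d$ it reads $\beta\Delta Q\geq0$. But any $r$ with $\frac12\log d<h(r)<\log d$, together with $h(s)=\log d-h(r)$, has $s<r$ and gives $\beta\Delta Q<0$.

\begin{thebibliography}{99}\small
\bibitem{landauer} R.~Landauer, \emph{Irreversibility and heat generation in the computing process}, IBM J.\ Res.\ Dev.\ 5, 183 (1961).
\bibitem{RW} D.~Reeb, M.~M.~Wolf, \emph{An improved Landauer Principle with finite-size corrections}, New J.\ Phys.\ 16, 103011 (2014); arXiv:1306.4352.
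\bibitem{esposito} M.~Esposito, K.~Lindenberg, C.~Van den Broeck, \emph{Entropy production as correlation between system and reservoir}, New J.\ Phys.\ 12, 013013 (2010).
\bibitem{JP} V.~Jak\v{s}i\'c, C.-A.~Pillet, \emph{A note on the Landauer principle in quantum statistical mechanics}, J.\ Math.\ Phys.\ 55, 075210 (2014).
\bibitem{timpanaro} A.~M.~Timpanaro, J.~P.~Santos, G.~T.~Landi, \emph{Landauer's principle at zero temperature}, Phys.\ Rev.\ Lett.\ 124, 240601 (2020).
\bibitem{LP} P.~Lipka-Bartosik, M.~Perarnau-Llobet, \emph{Minimizing dissipation via interacting environments: quadratic convergence to Landauer bound}, arXiv:2411.00944.
\bibitem{mishra} A.~Mishra, A.~Senthilkumar, \emph{Finite-resource cooling of qudits beyond thermodynamic length}, arXiv:2610.40709.
\bibitem{richens} J.~G.~Richens, \'A.~M.~Alhambra, L.~Masanes, \emph{Finite-bath corrections to the second law of thermodynamics}, Phys.\ Rev.\ E 97, 062132 (2018).
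\bibitem{BNW} P.~Boes, N.~H.~Y.~Ng, H.~Wilming, \emph{The variance of relative surprisal as single-shot quantifier}, PRX Quantum 3, 010325 (2022); arXiv:2009.08391.
\bibitem{HS} U.~Haagerup, E.~St{\o}rmer, \emph{Equivalence of normal states on von Neumann algebras and the flow of weights}, Adv.\ Math.\ 83, 180 (1990).
\bibitem{LSWW} L.~van Luijk, A.~Stottmeister, R.~F.~Werner, H.~Wilming, \emph{Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras}, arXiv:2401.07299.
\bibitem{vDH} W.~van Dam, P.~Hayden, \emph{Universal entanglement transformations without communication}, Phys.\ Rev.\ A 67, 060302 (2003).
\bibitem{CHS} A.~Connes, U.~Haagerup, E.~St{\o}rmer, \emph{Diameters of state spaces of type III factors}, Lecture Notes in Math.\ 1132, Springer (1985).
\bibitem{wiener} N.~Wiener, \emph{Tauberian theorems}, Ann.\ of Math.\ 33, 1 (1932).
\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer (1997).
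\bibitem{fisher} M.~E.~Fisher, \emph{The nature of critical points}, Lectures in Theoretical Physics VII\,C, University of Colorado Press (1965).
\bibitem{CL} E.~Carneiro, F.~Littmann, \emph{Entire approximations for a class of truncated and odd functions}, J.\ Fourier Anal.\ Appl.\ 19, 967 (2013); arXiv:1309.1527.
\bibitem{audenaert} K.~M.~R.~Audenaert, \emph{A sharp continuity estimate for the von Neumann entropy}, J.\ Phys.\ A 40, 8127 (2007).
\bibitem{sakai} Y.~Sakai, K.~Iwata, \emph{Extremal relations between Shannon entropy and $\ell_\alpha$-norm}, Proc.\ ISITA (2016).
\end{thebibliography}

\end{document}
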